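\documentclass[final,11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\NEXP}{\mathsf{NEXP}}
\newcommand{\Ppoly}{\mathsf{P/poly}}
\biboptions{sort&compress}

\begin{document}
\begin{frontmatter}
\title{The Curse of Dimensionality in Optimal Control of Obstacle Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Deep learning methods for optimal control of obstacle problems are motivated by the hope of avoiding the curse of dimensionality. We show that this hope fails in the worst case, already for the Laplacian on $(0,1)^d$ with zero obstacle, no control constraints and any fixed regularization parameter. First, for smooth data and $\varepsilon\le d^{-C}$, the number of samples that a randomized method needs to estimate the optimal value within $\varepsilon$ is $\varepsilon^{-\Theta(d)}$, as for a uniform mesh. Without the obstacle, $O(\varepsilon^{-2})$ samples suffice. Second, for data given by ReLU networks, approximating the optimal value is $\NEXP$-complete, and near-optimal controls are representable by networks of polynomial size if and only if $\NEXP\subseteq\Ppoly$. This holds at any depth, and even if only a fixed relative $L^2$-error is required. Third, there are data of polynomial separation rank for which separable networks need rank $d^{\Omega(d)}$ to reach that relative error. The first and third results are unconditional. The proofs encode an algebraic proof system in the contact set, with losses that are only polynomial in the dimension.
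\end{abstract}
\end{frontmatter}

\section{Introduction}
Obstacle problems describe equilibria under a one-sided constraint, such as a membrane resting on a support or the value of an option that may be exercised early \cite{KS}. Their optimal control has been studied for fifty years \cite{Mignot,MP,Surowiec}. It is a bilevel problem with a convex lower level and a nonsmooth, nonconvex reduced objective.

Mesh-based methods for this problem have a cost that grows exponentially with the space dimension. Song, Zeng, Zhang and Zhang \cite{SZZZ} recently proposed a mesh-free alternative, in which neural networks for the state and the control are trained on randomly sampled points. They solve a five-dimensional example with separable networks and take it as evidence that the curse of dimensionality can be overcome. This paper asks whether any method of that kind can do so in general. We examine its three ingredients in turn: sampling, deep networks and separable networks.

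\subsection{Model}
Let $\Omega=(0,1)^d$, write $\|\cdot\|$ for the norm of $L^2(\Omega)$, and fix a rational $\sigma>0$. Given a force $f$ and a target $y_d$, we consider
\begin{equation}\label{P}
\begin{aligned}
J^*&:=\min_{u\in L^2(\Omega)}J(u),& J(u)&:=\tfrac12\|S(u)-y_d\|^2+\tfrac\sigma2\|u\|^2,\\
S(u)&:=\underset{0\le y\in H_0^1(\Omega)}{\arg\min}\ \mathscr E(y,u),&
\mathscr E(y,u)&:=\int_\Omega\Bigl(\tfrac12|\nabla y|^2-(f+u)y\Bigr).
\end{aligned}
\end{equation}
For $d=5$ and $\sigma=1$ this is the setting of \cite[Example 3]{SZZZ}. A control is \emph{$\varepsilon$-optimal} if $J(u)\le J^*+\varepsilon$. As is customary for neural networks, overcoming the curse of dimensionality means achieving a cost that is polynomial in $d$ and $1/\varepsilon$.

\subsection{Classical Numerical Methods}
Penalty, relaxation and nonsmooth methods for \eqref{P} are designed to find stationary points; see \cite{HK,Surowiec}. Global optimality is known under additional conditions on the data or on the multipliers \cite{Mignot,ADH,CW}. In particular, Christof and Wachsmuth \cite{CW} determine optimal controls on the contact set and use this to rewrite the problem in terms of the state. Their observation is the starting point of our construction. These works concern low dimensions and do not address how the difficulty grows with $d$.

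\subsection{Deep Learning Methods}
Networks of polynomial size approximate the solutions of many high-dimensional problems. Examples are linear parabolic and elliptic equations \cite{GHJW,GH}, semilinear heat equations \cite{HJKN}, certain Hamilton--Jacobi--Bellman equations \cite{GH2}, and optimal stopping in discrete time \cite{Gonon}. Most of the proofs convert a Monte Carlo scheme into a network.

The closest negative results are of a different kind. Grohs and Voigtlaender \cite{GV} bound the rates at which network classes can be learned or integrated from samples. Feischl, Gr\"assle and Zehetgruber \cite{FGZ} exclude high algebraic rates for quadrature and for the Poisson problem with network data, assuming the strong exponential time hypothesis. Vardi et al.\ \cite{VRPS} show that superpolynomial size lower bounds for natural functions would settle open problems on Boolean circuits. In control theory, $\NEXP$-completeness is known for decentralized Markov decision processes \cite{BGIZ}. We are not aware of an earlier exponential lower bound in $d$ for \eqref{P}.

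\subsection{Methodology}
The usual way to prove a curse of dimensionality is to hide a small bump where the algorithm does not look. That cannot work here, because $J^*$ is locally Lipschitz in the $L^2$-norm of the data, uniformly in $d$. The difficulty has to be spread over an inverse-polynomial fraction of the cube.

Eliminating the control turns \eqref{P} into the problem of a plate that adheres to the obstacle. In one rapidly varying coordinate we build a switch, which is on when the plate touches the obstacle at a prescribed point. Two overlapping switches exclude each other. Three further coordinates are used to draw a graph of such exclusions, and the remaining $d-4$ coordinates index exponentially many copies of the graph. The bending energy transports the position of a switch along a chosen coordinate axis.

Communication along coordinate axes is all that the proof system of Babai, Fortnow and Lund \cite{BFL} requires. We combine it with the graph reduction of \cite{FGLSS}, the summation lower bound of \cite{JKRS}, and the easy witness lemma of \cite{IKW}. These discrete tools are known. The new step is their realization by the Laplacian with a zero obstacle.

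\subsection{Contributions}
The results are stated precisely in section \ref{sec:main}.
\begin{itemize}
\item The randomized sample complexity of $J^*$ for smooth data is $\varepsilon^{-\Theta(d)}$ when $\varepsilon\le d^{-C}$. Mesh-free sampling can thus improve on a uniform mesh only by a constant factor in the exponent (Theorem \ref{thm:sample}).
\item For network data, approximating $J^*$ is $\NEXP$-complete. Near-optimal controls have networks of polynomial size if and only if $\NEXP\subseteq\Ppoly$, which is widely believed to be false. Under a standard circuit hypothesis, a fixed relative error requires size $2^{\Omega(d)}$ (Theorem \ref{thm:net}).
\item The separable architecture of \cite{Cho}, used in \cite{SZZZ}, needs rank $d^{\Omega(d)}$ for a fixed relative error, even when it represents the data exactly with polynomial size (Theorem \ref{thm:sep}).
\end{itemize}

\subsection{Organization}
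Section \ref{sec:pre} eliminates the control and recalls the facts from complexity theory that we use. Section \ref{sec:con} constructs the data. Section \ref{sec:ana} contains the main results and their proofs. Section \ref{sec:ext} treats control constraints and penalized objectives, and section \ref{sec:end} concludes.

\section{Preliminaries}\label{sec:pre}
The letter $C$ denotes positive constants that depend only on $\sigma$ and on any parameter shown as a subscript. They never depend on $d$.

\subsection{Elimination of the Control}
Problem \eqref{P} has a minimizer \cite{MP}. The state $y=S(u)$ satisfies $\Delta y\in L^2(\Omega)$ by the usual penalization argument \cite{KS}, so $y\in H^2(\Omega)$ by expansion in a sine series. Moreover $-\Delta y=(f+u)\mathbf 1_{\{y>0\}}$. The map $f+u\mapsto y$ is $1$-Lipschitz from $H^{-1}$ to $H_0^1$, and the first eigenvalue of $-\Delta$ is $d\pi^2$. Hence, if $\tilde J$ belongs to the data $(\tilde f,\tilde y_d)$,
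\begin{equation}\label{stab}
\Bigl|\sqrt{2J(u)}-\sqrt{2\tilde J(u)}\Bigr|\le\|f-\tilde f\|+\|y_d-\tilde y_d\|\qquad\text{for all }u.
\end{equation}
Multiplying $(f,y_d,u)$ by $a>0$ multiplies $J$ by $a^2$.

The next lemma is a form of the observation in \cite[Section 4]{CW}. The resulting functional is of biharmonic Alt--Caffarelli type \cite{DKV}.

\begin{lemma}\label{lem:elim}
Let $f,\bar y\in C_c^\infty(\Omega)$, $f\le0$, and $y_d=\bar y+\sigma(\Delta^2\bar y+\Delta f)$. For $0\le y\in H^2\cap H_0^1$, put $u_y:=-(\Delta y+f)\mathbf 1_{\{y>0\}}$. Then $S(u_y)=y$. For every control $u$ with state $y$,
\[
J(u)=J_0+\tfrac12\|y-\bar y\|^2+\tfrac\sigma2\Bigl(\|\Delta(y-\bar y)\|^2+\int_{\{y>0\}}f^2+\|u-u_y\|^2\Bigr),
\]
where $J_0=\frac12\|y_d\|^2-\frac12\|\bar y\|^2-\frac\sigma2\|\Delta\bar y\|^2$.
\end{lemma}
\begin{proof}
Since $\Delta y=0$ a.e.\ on $\{y=0\}$, we have $-\Delta y-f-u_y=-f\mathbf 1_{\{y=0\}}\ge0$. Thus $S(u_y)=y$. Any $u$ with state $y$ equals $u_y$ on $\{y>0\}$, so
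\[
\|u\|^2-\|u-u_y\|^2=\|u_y\|^2=\|\Delta y\|^2+2(y,\Delta f)+\int_{\{y>0\}}f^2 .
\]
Insert this and $(y,y_d)=(y,\bar y)+\sigma(\Delta y,\Delta\bar y)+\sigma(y,\Delta f)$ into $J$, and complete the squares.
\end{proof}

\subsection{Networks and Complexity Classes}
A \emph{network} is a feedforward ReLU network of any depth with rational weights. Its \emph{size} $M\ge\max(d,2)$ is the bit length of its description. It can be evaluated in polynomial time, and its Lipschitz constant is at most $2^{\poly(M)}$. Networks with $M$ real weights of modulus at most $2^{\poly(M)}$ are covered by rounding. A function has \emph{separation rank} at most $r$ if it has the form $\sum_{j=1}^r\prod_{i=1}^d\varphi_{ij}(x_i)$ with Borel factors.

The class $\NEXP$ consists of the languages decidable in nondeterministic time $2^{\poly}$, and $\Ppoly$ of those with Boolean circuits of polynomial size \cite{AB}. Let $\Gamma$ be a circuit with $3m+3$ inputs. We say that $A:\{0,1\}^m\to\{0,1\}$ \emph{solves} $\Gamma$ if
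\[
\Gamma\bigl(w_1,w_2,w_3,A(w_1),A(w_2),A(w_3)\bigr)=1\qquad\text{for all }w_1,w_2,w_3\in\{0,1\}^m .
\]
We use three known facts.
\begin{itemize}
\item[{\bf(F1)}] (Cook--Levin construction; see \cite{BFL,AB}.) Fix a nondeterministic machine with running time $2^{\poly}$. From its input one can compute in polynomial time a circuit $\Gamma$ that is solvable if and only if the machine accepts. Every solution contains the final tape of an accepting computation at addresses computable in polynomial time. For input $1^m$ and running time $2^{O(m)}$, the size of $\Gamma$ is $O(m)$, since it only compares and increments addresses.
\item[{\bf(F2)}] (Easy witness lemma \cite{IKW,Williams}.) Suppose that $\NEXP\subseteq\Ppoly$. For every deterministic verifier running in time $2^{\poly}$, each input that has an accepted witness has one whose $i$th bit is computed from $i$ by a circuit of polynomial size.
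\item[{\bf(F3)}] (Berlekamp--Welch; see \cite{AB}.) A univariate polynomial of degree at most $m$ over a finite field is computable in polynomial time from its values at $k$ points if fewer than $(k-m)/2$ of the values are wrong.
\end{itemize}

\section{Encoding a Labeling Problem in Problem (\ref{P})}\label{sec:con}

\subsection{The Labeling Problem}
Let $n,p,q\ge2$. The elements $c$ of $\mathcal C=\{0,\dots,p-1\}^n$ are called \emph{sites}, and $\E_c$ is the average over them. A \emph{labeling problem} consists of a graph on $\{1,\dots,q\}$, directions $\tau(j)\in\{0,\dots,n\}$, and rewards $r_j:\mathcal C\to\{0,1\}$. A \emph{labeling} is a family of functions $s_j:\mathcal C\to\{0,1\}$ such that
\begin{itemize}
\item $s_is_j=0$ for every edge $\{i,j\}$;
\item $s_j$ does not depend on the coordinate $c_{\tau(j)}$ when $\tau(j)\ne0$.
\end{itemize}
Its value is $\val(s)=\E_c\sum_jr_j(c)s_j(c)$, and $\opt$ is the largest value. The problem is \emph{explicit} if each $r_j$ depends on at most one coordinate. The vertex $q$ will serve as an output.

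Given a labeling problem and a tolerance $\gamma\in(0,1)$, we set
\[
d=n+4,\qquad N=npq\lceil1/\gamma\rceil,\qquad h=N^{-2C_*},\qquad\eta=h^{3/2},\qquad\delta=h^4 .
\]
The large integer constant $C_*$ is fixed in section \ref{sec:enc}. Until then, $C$ does not depend on $C_*$, and $\Lambda$ denotes any quantity bounded by $N^C$. Points of $\Omega$ are written as $(\xi,\frac12+ht)$, where $\xi=(x,z)\in(0,1)^n\times(0,1)^3$. A prime denotes $\partial_t$, and
\[
\langle v,w\rangle:=\int_{|t|<1/(2h)}v''w''\,dt,\qquad[v]^2:=\langle v,v\rangle .
\]

\subsection{A One-Dimensional Switch}
Let $\kappa\in(0,1/4)$ and $\theta\in[-1,1]$. Let $v_\theta\in C^1(\mathbb R)$ vanish outside $[-1,1]$, be cubic on $[-1,\kappa\theta]$ and on $[\kappa\theta,1]$, and satisfy $v_\theta(\kappa\theta)=-\kappa$ and $v_\theta'(\kappa\theta)=-\theta$. Then $v_{-\theta}(t)=v_\theta(-t)$. The map $(\theta,t)\mapsto v_\theta(t)$ is $C^{1,1}$, and $[v_\theta]$ is positive and smooth in $\theta$.

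As $\kappa\to0$, the functions $v_{\pm1}$ converge to $\mp t(1-|t|)^2$ in $H^2(-1,1)$, so $\langle v_1,v_{-1}\rangle\to-8$. We fix a rational $\kappa$ with
\begin{equation}\label{neg}
\langle v_1,v_{-1}\rangle\le-1 .
\end{equation}
Hermite interpolation gives $v_{\pm1}(\mp\kappa)=\kappa(1-3\kappa)/(1+\kappa)\in(0,\kappa)$. In particular, $v_1$ and $v_{-1}$ are linearly independent. With $K_\theta:=\{-1,\kappa\theta,1\}$, integration by parts gives
\begin{equation}\label{jet}
|\langle\phi,v_\theta\rangle|\le C\sum_{t\in K_\theta}\bigl(|\phi(t)|+|\phi'(t)|\bigr)\qquad\text{for }\phi\in H^2 .
\end{equation}

We need two more families of functions. The first is a smooth function $b_\theta(t)$ of $(\theta,t)$, supported in $|t|\le2$, such that
\begin{equation}\label{base}
b_\theta\ge\max(0,-v_\theta),\qquad b_\theta(\pm1)=0,\qquad(b_\theta+v_\theta)(\kappa\theta)=0,\qquad b_{\pm1}=0\text{ near }t=\mp\kappa .
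\end{equation}
For large $C$, the inequality in \eqref{base} is satisfied everywhere by each of the functions
\[
C(1-t^2)^2,\qquad\kappa+\theta(t-\kappa\theta)+C(t-\kappa\theta)^2,\qquad C .
\]
It is satisfied by $0$ near the two points $(\theta,t)=(\pm1,\mp\kappa)$. Take a partition of unity that selects the first function near $t=\pm1$, the second near $t=\kappa\theta$, zero near these two points, and the constant elsewhere. Then multiply by a cutoff in $t$ that equals $1$ on $[-1,1]$. This gives $b_\theta$. The profiles $b_\theta$ and $b_\theta+v_\theta$ are the off and on positions of the switch.

The second family detects the position. Let $\varkappa=(v_1',v_{-1}')_{L^2}/\|v_1'\|_{L^2}^2\in(-1,1)$. Let $\ell_\theta$ be the multiple of $v_\theta'-\theta^2\varkappa v_{-\theta}'$ normalized by the first identity in
\begin{equation}\label{obs}
\int\ell_\theta v_\theta'\,dt=1,\qquad\int\ell_{\pm1}v_{\mp1}'\,dt=0,\qquad\int\ell_\theta\,dt=0 .
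\end{equation}
The normalization is possible by the Cauchy--Schwarz inequality, and the other two identities follow from the definition. The function $\ell_\theta(t)$ is Lipschitz in $(\theta,t)$ and supported in $|t|\le1$.

\subsection{Layout of the Graph}
Place vertex $j$ at $P_j=\frac14\bigl(1+j/q,\,1+(j/q)^2,\,1+(j/q)^3\bigr)$. These points lie on a moment curve, so the segments between them meet only at common endpoints. Let $P_{ij}$ be the midpoint of the edge $\{i,j\}$. Let $T_j$ be the union of $P_j$ and the half-edges $[P_j,P_{ij}]$. To $T_q$ we add the cube $B=[\frac12,\frac34]^3$, which has $P_q$ as a corner and meets no other $T_j$. Each $T_j$ is star-shaped about $P_j$.

The points, half-edges and cube just described have vertices in $(8q^3)^{-1}\mathbb Z^3$. Hence there is a rational $\rho\in[q^{-C},1/(100q)]$ such that any two of them that are disjoint have distance at least $10\rho$. By mollifying indicator functions we choose smooth functions $\alpha_j(z)\in[0,1]$ and $\theta_j(z)\in[-1,1]$ such that
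\begin{itemize}
\item $\alpha_j=1$ within distance $\rho$ of $T_j$, and $\alpha_j=0$ at distance $2\rho$ or more;
\item $\theta_j=0$ within distance $\rho$ of $P_j$, and $\theta_q=0$ within distance $\rho$ of $B$;
\item for each edge with $i<j$, $\theta_i=-1$ and $\theta_j=1$ within distance $2\rho$ of $P_{ij}$.
\end{itemize}

Put $\nu=1/(8n)$. Let $\beta$ be a $1$-periodic cutoff that vanishes near the integers and equals $1$ on $[\nu,1-\nu]$. Let $\beta_0\in C_c^\infty(0,1)$ be a cutoff equal to $1$ on $[\nu/p,1-\nu/p]$. The amplitude of vertex $j$ is
\[
a_j(x,z):=\alpha_j(z)\,\beta_0(x_{\tau(j)})\prod_{i\ne\tau(j)}\beta(px_i),
\]
where the factor $\beta_0$ is omitted if $\tau(j)=0$. We call $j$ \emph{active} at $\xi$ if $a_j(\xi)>0$. The two halves of an edge are collinear, so a point within $2\rho$ of both is within $2\rho$ of the midpoint. This gives the following property.
\begin{itemize}
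\item[{\bf(L)}] At most two vertices are active at any $\xi$. If $i\ne j$ are both active, then $\{i,j\}$ is an edge and $\{\theta_i,\theta_j\}=\{-1,1\}$ there.
\end{itemize}

The rewards are represented by a bump $g(x,z)=g_0(z)\prod_ig_1(px_i)$ with compact support in
\[
O:=\bigl(\nu/p,(1-\nu)/p\bigr)^n\times\{|z|<\rho\}.
\]
Here $g_0=1$ for $|z|\le\rho/2$ and $g_1=1$ on $[2\nu,1-2\nu]$. All cutoffs take values in $[0,1]$, and their derivatives of order $l$ are bounded by $N^{C_l}$. The same bounds hold for the derivatives of $\alpha_j$ and $\theta_j$. We set
\[
R_j(\xi):=\sum_{c}r_j(c)\,g\bigl(\xi-(c/p,P_j)\bigr).
\]
On $(c/p,P_j)+O$, only $j$ is active, $a_j=1$ and $\theta_j=0$.

\subsection{The Data}
Fix $0\le\chi\in C_c^\infty(-1,1)$ with $\int\chi^2=1$. Define
\[
V_j:=a_jv_{\theta_j},\qquad\bar Y:=\sum_ja_jb_{\theta_j},\qquad m_j:=[v_{\theta_j}](a_j+\eta R_j),
\]
and
\begin{equation}\label{data}
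f:=-\sum_jm_j\sum_{t_0\in K_{\theta_j}}\delta^{-1/2}\chi\Bigl(\frac{t-t_0}\delta\Bigr),\qquad
\bar y:=h^2\bar Y,\qquad y_d:=\bar y+\sigma(\Delta^2\bar y+\Delta f).
\end{equation}
For fixed $\xi$, we call the intervals $|t\mp1|\le\delta$ the \emph{walls}. For active $j$, we call $|t-\kappa\theta_j|\le\delta$ the \emph{pin} of $j$. These intervals are disjoint. The integral of $f^2$ is $m_j^2$ over the pin of $j$, and $(\sum_jm_j)^2$ over each wall.

Let $\omega\in O$ be a random offset with density proportional to $2g+\eta g^2$, and let $c$ be an independent uniform site. For $P\in\bigcup_jT_j$, put $\xi_P:=(c/p,P)+\omega$. Since $(1-4\nu)^n\ge\frac12$,
\begin{equation}\label{dens}
\text{the density of $\xi_P$ is at most }C\rho^{-3}\mathbf 1_{\{|z-P|<\rho\}} .
\end{equation}
Let $\mu:=p^n[v_0]^2\eta\int(2g+\eta g^2)$, so that $C^{-1}\eta\rho^3\le\mu\le C\eta\rho^3$. For every bounded measurable $\varphi$,
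\begin{equation}\label{rew}
\int\varphi\,\bigl(m_j^2-[V_j]^2\bigr)\,d\xi=\mu\,\E\bigl[r_j(c)\varphi(\xi_{P_j})\bigr].
\end{equation}

For a control $u$, write $y=S(u)=h^2Y$ and $D=Y-\bar Y$. Sine series show that $\|\Delta w\|^2=\|\partial_d^2w\|^2+2\|\nabla_\xi\partial_dw\|^2+\|\Delta_\xi w\|^2$ for $w\in H^2\cap H_0^1$. Lemma \ref{lem:elim} therefore gives
\begin{equation}\label{energy}
J(u)=J_1+\frac{\sigma h}2E(u),\qquad E(u):=\int(F+Q)\,d\xi,
\end{equation}
where $J_1=J_0+\frac{\sigma h}2\int\sum_jm_j^2\,d\xi$ and
\begin{align*}
F(\xi)&=[D]^2+\int_{\{Y>0\}}f^2\,dt-\sum_jm_j^2,\\
Q(\xi)&=\int\Bigl(2h^2|\nabla_\xi D'|^2+h^4(\Delta_\xi D)^2+\sigma^{-1}h^4D^2+(u-u_y)^2\Bigr)dt .
\end{align*}
Finally, we put $\lambda:=\sigma h\mu/2$.

\section{Complexity Analysis for Problem (\ref{P})}\label{sec:ana}

\subsection{Main Results}\label{sec:main}
Fix an integer $l\ge1$, and consider all data $f,y_d\in C_c^\infty(\Omega)$ whose partial derivatives of order at most $l$ are bounded by $1$. A \emph{sample} at a point returns the values of $f$, $y_d$ and all their derivatives there. Let $\operatorname{comp}_l(\varepsilon,d)$ be the least number of samples with which a randomized algorithm can estimate $J^*$ within $\varepsilon$, with probability at least $2/3$, for all such data. The points may be chosen adaptively, and computation is free.

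\begin{theorem}\label{thm:sample}
There is $C_l$ such that, for all $d\ge6$ and $0<\varepsilon\le d^{-C_l}$,
\[
\varepsilon^{-d/C_l}\le\operatorname{comp}_l(\varepsilon,d)\le\varepsilon^{-2d}.
\]
\end{theorem}

\begin{remark}\rm
Some restriction on $\varepsilon$ is necessary. Indeed, $\|S(u)\|\le\|f+u\|/(d\pi^2)$ implies $J^*=\frac12\|y_d\|^2+O(1/d)$ for these data.

The obstacle is also necessary. Without it, $J^*=\frac12(w,(I+\sigma^{-1}G^2)^{-1}w)$, where $G=(-\Delta)^{-1}$ and $w=y_d-Gf$. The kernel of $G^k$ is a nonnegative measure of mass at most $(d\pi^2)^{-k}$. If $\sigma d^2\pi^4\ge2$, the Neumann series therefore expresses $J^*$ through integrals of $y_d\otimes y_d$, $y_d\otimes f$ and $f\otimes f$ against fixed measures of total variation at most $C$. Monte Carlo integration then needs only $C\varepsilon^{-2}$ samples.
\end{remark}

Let $\varepsilon_0>0$ be the constant of Theorem \ref{thm:enc} below. It is independent of $d$. We call $\tilde u$ a \emph{rough $\varepsilon$-solution} if $\|\tilde u-u\|\le\varepsilon_0\|u\|$ for some $\varepsilon$-optimal control $u$. This includes all $\varepsilon$-optimal controls and all approximations of an optimal control with relative error at most $\varepsilon_0$.

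\begin{theorem}\label{thm:net}
Consider problem \eqref{P} in all dimensions, with $f$ and $y_d$ given by networks of size at most $M$.
\begin{enumerate}
\item[(1)] Given the data, a rational $a$, and $1/\varepsilon$ in unary, distinguishing $J^*\le a$ from $J^*\ge a+\varepsilon$ is $\NEXP$-complete.
\item[(2)] The following are equivalent.
\begin{enumerate}
\item[(a)] $\NEXP\subseteq\Ppoly$.
\item[(b)] There is $C$ such that, for all data and $\varepsilon\in(0,1)$, some network of size at most $(M+\log(1/\varepsilon))^C$ is an $\varepsilon$-optimal control.
\item[(c)] There is $C$ such that, for all data and $\varepsilon\in(0,1)$, some network of size at most $(M/\varepsilon)^C$ is a rough $\varepsilon$-solution.
\end{enumerate}
\item[(3)] Suppose that some language decidable in deterministic time $2^{O(m)}$ needs circuits of size $2^{\Omega(m)}$. Then, for infinitely many $d$, there are data with $M\le d^C$ for which every network that is a rough $d^{-C}$-solution has size $2^{\Omega(d)}$.
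\end{enumerate}
\end{theorem}

By the time hierarchy theorem, part (1) excludes deterministic algorithms with running time $\poly(M/\varepsilon)$ unconditionally. Part (2) shows that the assumption $\NEXP\not\subseteq\Ppoly$ cannot be weakened in a superpolynomial lower bound for these networks. For separable networks no assumption is needed.

\begin{theorem}\label{thm:sep}
For every $d\ge6$ there are data $f,y_d$ of separation rank at most $d^C$, whose factors are piecewise linear with at most $d^C$ pieces, such that every rough $d^{-C}$-solution has separation rank at least $\frac12d^{\lfloor d/2\rfloor-2}$.
\end{theorem}

All the lower bounds rest on the following theorem.

\begin{theorem}\label{thm:enc}
There are constants $C_*$ and $\varepsilon_0>0$ such that, for every labeling problem and every $\gamma\in(0,1)$, the data \eqref{data} have the following properties.
\begin{enumerate}
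\item[(i)] $f,y_d\in C_c^\infty(\Omega)$, their derivatives of order at most $l$ are bounded by $N^{C_l}$, and $\lambda\ge N^{-C}$.
\item[(ii)] $|J^*-J_1+\lambda\opt|\le\lambda\gamma$.
\item[(iii)] For every Borel function $\tilde u$ that is a rough $\lambda\gamma$-solution, there are a labeling $s$ with $\val(s)\ge\opt-10\gamma$, a point $X^0$, and numbers $|\mathsf a|,|\mathsf b|\le C$ such that
\[
\E_c\bigl|\mathsf a\,\tilde u\bigl(X^0+(c/p,0)\bigr)+\mathsf b-s_q(c)\bigr|^2\le10^{-3}.
\]
\item[(iv)] The number $\lambda$ does not depend on the rewards, and $J_1$ depends on them only through $\sum_{j,c}r_j(c)$. Near any given point, the data depend on the rewards of at most one site.
\item[(v)] If the labeling problem is explicit, then in time $N^C$ one can compute $J_1$ and $\lambda$ within $\lambda\gamma/q$, and data $(\tilde f,\tilde y_d)$ such that $|\tilde J^*-J^*|\le\lambda\gamma$ and every $\lambda\gamma/2$-optimal control for $\tilde J$ is $\lambda\gamma$-optimal for $J$. These data can be chosen to be networks, or to be sums of products of univariate piecewise linear functions.
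\end{enumerate}
\end{theorem}

\subsection{Some Useful Lemmas}
We first turn a labeling into a control. The next two lemmas go in the opposite direction. Throughout, $C_*$ is assumed to be large, so that $h$ is small.

\begin{lemma}\label{lem:up}
For every labeling $s$ there is a control $u$ with $|u|\le\Lambda h^{-2}$ and $E(u)\le-\mu\val(s)+\Lambda h^2$.
\end{lemma}
\begin{proof}
Let $\vartheta$ be a cutoff that vanishes on $[-1,1]$ and equals $1$ outside $[-2,2]$. Put
\[
W_\theta^0=b_\theta\prod_{t_0=\pm1}\vartheta\Bigl(\frac{t-t_0}\delta\Bigr),\qquad
W_\theta^1=(b_\theta+v_\theta)\prod_{t_0\in K_\theta}\vartheta\Bigl(\frac{t-t_0}\delta\Bigr).
\]
By \eqref{base}, the functions being cut off are nonnegative, are $C^{1,1}$ in $(\theta,t)$, and vanish on the lines $t=t_0$. They therefore vanish there together with their gradients. It follows that $W^0$ and $W^1$ are bounded in $C^{1,1}$, uniformly in $\delta$.

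Let $c=\lfloor px\rfloor$ and $Y=\sum_ja_jW_{\theta_j}^{s_j(c)}$. The function $a_js_j(c)$ is smooth, because $s_j$ does not depend on $c_{\tau(j)}$ and $a_j$ vanishes near the cell faces in all other directions. So $y=h^2Y$ is nonnegative, compactly supported and $C^{1,1}$. Take $u=u_y$. Then $|u|\le\Lambda h^{-2}$ and $Q\le\Lambda h^2$.

Fix $\xi$. By (L), at most one active vertex has $s_j=1$. The function $D''$ is bounded by $C$ and equals $\sum_js_jV_j''$ outside a set of measure $C\delta$. Thus $[D]^2\le\sum_js_j[V_j]^2+C\delta$. Moreover, $Y$ vanishes on the walls. By (L) and the last property in \eqref{base}, it also vanishes on the pin of an active $j$ with $s_j=1$. Therefore
\[
F\le-\sum_js_j\bigl(m_j^2-[V_j]^2\bigr)+C\delta .
\]
Integrate and use \eqref{rew}.
\end{proof}

Now let $u$ be any control. For a.e.\ $\xi$, the function $Y(\xi,\cdot)$ is nonnegative and belongs to $H^2$. Set $Z_j(\xi)=1$ if $j$ is active and $Y(\xi,\cdot)$ has a zero in each wall and in the pin of $j$. Otherwise set $Z_j(\xi)=0$. Define
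\[
U(\xi):=\frac12\Bigl[D-\sum_jZ_jV_j\Bigr]^2+2\sum_{i<j}Z_iZ_ja_ia_j,\qquad e:=U+Q .
\]

\begin{lemma}\label{lem:low}
Every control satisfies
\[
E(u)\ge\int e\,d\xi-\mu\sum_j\E\bigl[r_j(c)Z_j(\xi_{P_j})\bigr]-Ch^2 .
\]
\end{lemma}
\begin{proof}
Fix $\xi$. If some wall contains no zero of $Y$, then all $Z_j$ vanish and $\int_{\{Y>0\}}f^2\ge\sum_jm_j^2$. Otherwise each active $j$ with $Z_j=0$ contributes $m_j^2$ to this integral. In both cases,
\begin{equation}\label{F1}
F\ge[D]^2-\sum_jZ_jm_j^2 .
\end{equation}

Suppose that $Z_j=1$. Since $Y\ge0$, its derivative vanishes at its zeros. Hence $|Y|+|Y'|\le2\sqrt\delta\,[Y]$ on $K_{\theta_j}$. By \eqref{base} and (L), the nonnegative function $\bar Y+V_j$ vanishes on $K_{\theta_j}$, and so does its derivative. Applying \eqref{jet} to $D-V_j=Y-(\bar Y+V_j)$ gives
\[
\langle D,V_j\rangle\ge[V_j]^2-C\sqrt\delta\,[Y].
\]
Also, $\langle V_i,V_j\rangle\le-a_ia_j$ for $i\ne j$, by (L) and \eqref{neg}. With $V=\sum_jZ_jV_j$, expanding the square yields
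\[
[D-V]^2\le[D]^2-\sum_jZ_j[V_j]^2-2\sum_{i<j}Z_iZ_ja_ia_j+C\sqrt\delta\,[Y].
\]
As $[Y]\le[D-V]+C$, the last term is at most $\frac12[D-V]^2+Ch^2$. Together with \eqref{F1}, this gives $F\ge U-\sum_jZ_j(m_j^2-[V_j]^2)-Ch^2$. Integrate and use \eqref{rew}.
\end{proof}

Changing the position of a switch costs energy of order $h$, while the rewards have order $\eta=h^{3/2}$. The next lemma makes this precise by the argument of Modica and Mortola; see \cite{Modica}.

\begin{lemma}\label{lem:round}
If $E(u)\le2\mu$, then $\int e\,d\xi\le C\eta$, and there are labelings $s^\omega$, depending on the offset $\omega$, such that
\[
\Pr_{\omega,c}\bigl[s_j^\omega(c)\ne Z_j(\xi_P)\bigr]\le\Lambda h^{1/2}\qquad\text{for all $j$ and all $P\in T_j$.}
\]
\end{lemma}
\begin{proof}
The bound on $\int e$ follows from Lemma \ref{lem:low} and $\mu q\le C\eta$.

The function $\phi_j(\xi)=\int\ell_{\theta_j}D'\,dt$ belongs to $H^1$. By \eqref{obs}, (L) and Poincar\'e's inequality on $(-1,1)$, we have a.e.\ on $\{a_j=1\}$
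\[
|\phi_j-Z_j|\le C\sqrt U,\qquad|\nabla\phi_j|\le Ch^{-1}\sqrt Q+\Lambda(1+\sqrt U).
\]
For the second bound we used that $\partial_\theta\ell_\theta$ has mean zero and that $[D]\le C(1+\sqrt U)$. Put $\Theta_j=\min(1,\max(0,3\phi_j-1))$. Where $|\phi_j-Z_j|<1/3$, we have $\Theta_j=Z_j$ and $\nabla\Theta_j=0$ a.e. At the other points of $\{a_j=1\}$ we have $U\ge1/C$. Consequently,
\begin{equation}\label{MM}
|\Theta_j-Z_j|\le Ce,\qquad|\nabla\Theta_j|\le\Lambda h^{-1}e\qquad\text{a.e.\ on }\{a_j=1\}.
\end{equation}

Consider two kinds of random segments starting at $\xi_{P_j}$. The first ends at $\xi_P$, for a fixed $P\in T_j$. The second has length $1/p$ and points in the direction $x_{\tau(j)}$; it is used only when $\tau(j)\ne0$ and $c_{\tau(j)}<p-1$. Both lie in $\{a_j=1\}$. Each point of such a segment is a fixed translate of $\xi_{P_j}$, so its density is at most $C\rho^{-3}$ by \eqref{dens}. Integrating \eqref{MM} along the segment and taking expectations gives
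\begin{equation}\label{flip}
\Pr[Z_j\text{ differs at the two ends}]\le\Lambda h^{-1}\int e\,d\xi\le\Lambda h^{1/2}.
\end{equation}
For an edge $\{i,j\}$, we have $a_i=a_j=1$ at $\xi_{P_{ij}}$. Hence $Z_iZ_j\le U$ there, and $\Pr[Z_i=Z_j=1\text{ at }\xi_{P_{ij}}]\le\Lambda\eta$.

Fix $\omega$ and regard $Z_j(\xi_{P_j})$ as a provisional label of the site $c$. Call $c$ bad if these labels violate an edge at $c$, or if some label $j$ differs between $c$ and the next site in direction $\tau(j)$. By the preceding estimates and a union bound, the expected fraction of bad sites is at most $\Lambda h^{1/2}$. Set $s_j^\omega=0$ on each line in direction $\tau(j)$ that contains a bad site, or at the bad sites themselves if $\tau(j)=0$. Keep the provisional label elsewhere. The result is a labeling, and for each $j$ at most $p$ labels were changed per bad site. Together with \eqref{flip}, this proves the claim.
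\end{proof}

\subsection{Proof of Theorem \ref{thm:enc}}\label{sec:enc}
We have $h^2/\mu\le\Lambda h^{1/2}$. We can therefore choose $C_*$ so large that all terms $\Lambda h^{1/2}$ and $\Lambda h^2/\mu$ occurring above and below are at most $10^{-4}\gamma$. Property (i) follows from the construction, since a derivative of order $l$ acts on at most $l$ of the univariate factors in a product.

\emph{Proof of (ii).} Lemma \ref{lem:up} gives $\min E\le-\mu\opt+\mu\gamma$. By \eqref{energy}, a $\lambda\gamma$-optimal control $u$ thus satisfies $E(u)\le-\mu\opt+2\mu\gamma\le2\mu$. Lemmas \ref{lem:low} and \ref{lem:round} then give
\[
E(u)\ge-\mu\,\E_\omega\val(s^\omega)-\mu\gamma\ge-\mu\opt-\mu\gamma .
\]
This proves (ii). It also shows that
\begin{equation}\label{deficit}
\E_\omega\bigl[\opt-\val(s^\omega)\bigr]\le3\gamma .
\end{equation}

\emph{Proof of (iii).} Let $u$ be $\lambda\gamma$-optimal and $\|\tilde u-u\|\le\varepsilon_0\|u\|$. We have
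\[
\|u\|\le\|u-u_y\|+\|\Delta(y-\bar y)\|+\|\Delta\bar y\|+\|f\|\le C\sqrt h .
\]
Indeed, the squares of the first two terms are at most $h\int([D]^2+Q)\,d\xi\le Ch$, and the last two are estimated directly using (L).

Choose $P\in B$ and $t\in[\frac14,\frac13]$ uniformly, independently of each other and of $(\omega,c)$. Put $X=(\xi_P,\frac12+ht)$. Averaging \eqref{dens} over $P$ shows that $\xi_P$ now has density at most $C$, and $X$ has density at most $C/h$. Hence $\E|\tilde u(X)-u(X)|^2\le C\varepsilon_0^2$.

Near $\xi_P$, only $q$ is active, $a_q=1$ and $\theta_q=0$. Thus $f(X)=0$ and, almost surely, $u_y=-\Delta y=-b_0''-D''-h^2\Delta_\xi D$ at $X$. It follows that
\[
\int_{1/4}^{1/3}\bigl|u+b_0''+Z_qv_0''\bigr|^2dt\le Ce(\xi_P).
\]
On this interval, $v_0''(t)=\kappa(6-12t)\ge2\kappa$. Put $\mathsf a=-1/v_0''(t)$ and $\mathsf b=-b_0''(t)/v_0''(t)$. By Lemma \ref{lem:round},
\[
\E\bigl|\mathsf a\,\tilde u(X)+\mathsf b-s_q^\omega(c)\bigr|^2\le C\varepsilon_0^2+\Lambda h^{1/2}.
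\]
Fix $\varepsilon_0$ so that the right-hand side is at most $\frac13\cdot10^{-3}$. By Markov's inequality and \eqref{deficit}, some choice of $(\omega,P,t)$ satisfies both conclusions of (iii).

\emph{Proof of (iv).} The sets $(c/p,P_j)+O$ have disjoint closures. Over each of them, $f$, $y_d$ and $m_j$ are translates of one of two fixed triples of functions, according to the value of $r_j(c)$. Elsewhere they do not depend on the rewards. Neither do $\bar y$ and $\mu$.

\emph{Proof of (v).} For an explicit problem, each $R_j$ is a product of a function of $z$ and univariate functions of the $x_i$. Hence $f$, $\bar y$, $y_d$ and $m_j$ are sums of $N^C$ terms of the form $\varphi_0(z,x_d)\prod_{i\le n}\varphi_i(x_i)$. We can arrange that $|\varphi_i|\le1$ for $i\ge1$, and that all factors have sup norms and Lipschitz constants at most $N^C$. Each factor depends on at most four variables and can be evaluated to accuracy $N^{-k}$ in time $N^{C_k}$.

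So $J_1$ and $\lambda$ can be computed by quadrature in at most four dimensions. Interpolating every factor on a tensor grid gives uniform approximations of the data with error $N^{-k}$. They are sums of $N^{C_k}$ products of univariate piecewise linear functions. Approximate multiplication \cite{Yarotsky} turns them into networks of size $N^{C_k}$. Since $J^*\le N^C$, the remaining assertions follow from \eqref{stab} when the constant $k$ is large. \qed

\subsection{Labeling Problems from Algebraic Tests}
From now on $p$ is a power of two, $\F$ is the field with $p$ elements, and sites are identified with points of $\F^n$. We write $\Tr:\F\to\{0,1\}$ for the trace. For $a\ne0$, the function $w\mapsto\Tr(aw)$ takes each value equally often.

A \emph{game} has $n$ players. At the site $c$, player $i$ sends a bit string that may depend on every coordinate except $c_i$. A choice of these functions is a \emph{strategy}. A Boolean circuit, the verifier, reads $c$, the messages, and possibly the entry $T(c)$ of a table $T:\F^n\to\F$. It accepts or rejects, and it also produces a \emph{display bit}. The following reduction is a variant of that in \cite{FGLSS}.

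\begin{lemma}\label{lem:game}
A game whose verifier has $M$ wires gives a labeling problem with $q\le6M$ and an integer $q_0\le q$ such that:
\begin{enumerate}
\item[(a)] if some strategy is accepted at every site, then $\opt=q_0$;
\item[(b)] for every labeling $s$ there is a strategy for which, outside a fraction $q_0-\val(s)$ of the sites, the verifier accepts and displays $s_q(c)$;
\item[(c)] only the rewards depend on $T$, those at $c$ depend only on $(c,T(c))$, and $\sum_jr_j(c)$ is a constant. If there is no table, the problem is explicit.
\end{enumerate}
\end{lemma}
\begin{proof}
For each wire, take two adjacent vertices representing its two values. For each binary gate, take a clique of four vertices representing the rows of its truth table. Join each row to the wire values that contradict it. Let $q_0$ be the number of these cliques, counting the pairs. Let $q$ be the vertex for the value $1$ of the display wire. The vertices of the message bits of player $i$ get direction $i$, and all other vertices get direction $0$. Every vertex is rewarded, except the rejecting value of the decision wire and the incorrect values of the bits of $(c,T(c))$.

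At each site, a labeling collects at most $q_0$. Equality holds exactly when it describes an accepting computation with the correct $(c,T(c))$. This gives (a). For (b), use the label of the value $1$ of each message wire as that message bit. Part (c) is immediate.
\end{proof}

We next adapt the sum-check protocol \cite{LFKN} to these games. Let $\zeta_1,\dots,\zeta_k$ be some of the coordinates of $c$, and let $\mathbb H\subseteq\F$. Suppose that $\Psi:\F^n\to\F$ has degree at most $K$ in each $\zeta_i$. Let $\Sigma=\sum_{\zeta\in\mathbb H^k}\Psi$, which is a function of the other coordinates. The player of $\zeta_i$ sends a univariate polynomial $G_i$ of degree at most $K$, and the verifier tests whether
\begin{equation}\label{sc}
\sum_{w\in\mathbb H}G_1(w)=0,\qquad\sum_{w\in\mathbb H}G_{i+1}(w)=G_i(\zeta_i)\quad(i<k),\qquad G_k(\zeta_k)=\Psi(c).
\end{equation}

\begin{lemma}\label{lem:sum}
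If $\Sigma\equiv0$, some strategy satisfies \eqref{sc} everywhere. For every strategy, $\Pr_c[\eqref{sc}\text{ holds and }\Sigma\ne0]\le kK/p$.
\end{lemma}
\begin{proof}
Let $G_i^*$ be the sum of $\Psi$ over $\zeta_{i+1},\dots,\zeta_k\in\mathbb H$, regarded as a polynomial in the variable $\zeta_i$. These polynomials form a strategy, which proves the first claim. If \eqref{sc} holds and $\Sigma\ne0$, then $G_1\ne G_1^*$. For the last $i$ with $G_i\ne G_i^*$, the tests force $G_i(\zeta_i)=G_i^*(\zeta_i)$. The coefficients of both polynomials are independent of $\zeta_i$. So for each $i$ this event has probability at most $K/p$.
\end{proof}

The last ingredient is a multilinearity test in the spirit of \cite{BFL,FGLSS}. We include a proof of the version that we need.

\begin{lemma}\label{lem:test}
Let $k_1,\dots,k_n\in\{0,1\}$ and $A,A_1,\dots,A_n:\F^n\to\F$, where $A_i$ has degree at most $k_i$ in $c_i$. Suppose that $\epsilon:=\sum_i\Pr[A\ne A_i]+n/p\le1/14$. Then there is a polynomial $L$, of degree at most $k_i$ in $c_i$ for every $i$, with $\Pr[A\ne L]\le2\epsilon$.
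\end{lemma}
\begin{proof}
We use induction on $n$, the case $n=0$ being trivial. Let $\epsilon'=\epsilon-n/p$. Among the $p$ slices on which $c_n$ is constant, choose the two with the smallest conditional value of $\sum_i\Pr[A\ne A_i]$. Both values are at most $\epsilon'p/(p-1)\le\epsilon'+1/p$. By induction, $A$ agrees on each of them with a polynomial of the required degrees outside a fraction $2\epsilon$. So $A_n$ does so outside a fraction $3\epsilon$.

Let $L$ interpolate these two polynomials affinely in $c_n$ if $k_n=1$, and let $L$ be the first of them if $k_n=0$. Then $L=A_n$ on all but a fraction $6\epsilon$ of the lines in direction $n$. Hence $\varpi:=\Pr[A\ne L]\le7\epsilon\le\frac12$.

On a line in direction $i$, the functions $A_i$ and $L$ either coincide or agree in at most one point. In either case the variance of $\mathbf 1_{\{A\ne L\}}$ on the line is at most $1/p$ plus the fraction of its points with $A\ne A_i$. The Efron--Stein inequality gives $\varpi(1-\varpi)\le\epsilon$, and so $\varpi\le2\epsilon$.
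\end{proof}

\subsection{Proof of Theorem \ref{thm:sample}}
For the upper bound, sample the data at the centres of a uniform grid with $\lceil Cd/\varepsilon\rceil\le\varepsilon^{-2}$ cells per side. By \eqref{stab}, the optimal value for the resulting piecewise constant data is within $\varepsilon$ of $J^*$.

For the lower bound, let $n=d-4$ and $k\ge2$. Choose $p\in[4nk,8nk)$ and $\mathbb H\subseteq\F$ with $k$ elements. For $a\in\{0,1\}$, let $\mathcal T_a$ be the set of polynomials $T$ on $\F^n$ with degree at most $2k-2$ in each variable and $\sum_{\mathbb H^n}T=a$.

Consider the game \eqref{sc} with $\Psi=T$, summing over all $n$ coordinates, and with an arbitrary display bit. By Lemmas \ref{lem:game} and \ref{lem:sum}, $\opt=q_0$ for $T\in\mathcal T_0$, and $\opt\le q_0-\frac12$ for $T\in\mathcal T_1$. Apply Theorem \ref{thm:enc} with $\gamma=1/8$. Here $N\le(dk)^C$, and $J_1$ and $\lambda$ do not depend on $T$. So the optimal values for $\mathcal T_1$ exceed those for $\mathcal T_0$ by at least $\lambda/4$.

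Divide the data by the bound in (i), so that they belong to the prescribed class. There is then a constant $C'\ge1$, depending on $l$, such that accuracy $(dk)^{-C'}$ distinguishes the two cases. By (iv), each sample can be answered from one value of $T$.

We now use the argument of \cite{JKRS} to show that fewer than $k^n$ values of $T$ reveal nothing about $a$. Given fewer than $k^n$ points, some nonzero polynomial of degree less than $k$ in each variable vanishes at all of them. It is nonzero at some $w\in\mathbb H^n$. Multiply it by the Lagrange polynomial of $w$ on $\mathbb H^n$ and normalize. This gives an element of $\mathcal T_1$ that vanishes at the given points. Adding it is a bijection from $\mathcal T_0$ to $\mathcal T_1$ that preserves the answers at those points. Thus, for every fixed random seed, each transcript of fewer than $k^n$ adaptive queries is equally likely under the uniform distributions on $\mathcal T_0$ and $\mathcal T_1$.

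It follows that $\operatorname{comp}_l(\varepsilon,d)\ge k^{d-4}$ whenever $\varepsilon\le(dk)^{-C'}$. For $\varepsilon\le d^{-2C'}$, we may take $k=\lfloor\varepsilon^{-1/(2C')}\rfloor\ge\varepsilon^{-1/(4C')}$. Since $d-4\ge d/3$, the lower bound is at least $\varepsilon^{-d/(12C')}$. \qed

\subsection{Proof of Theorem \ref{thm:net}}
\emph{Step 1: a game for a circuit.} Let $\Gamma$ be as in section \ref{sec:pre}. We modify it so that it also outputs $0$ when two equal addresses are given different values. This preserves its solutions and adds $O(m)$ gates.

Let $\zeta\in\F^k$ consist of three address blocks $\zeta^1,\zeta^2,\zeta^3\in\F^m$, three claimed values $\hat\zeta_1,\hat\zeta_2,\hat\zeta_3$, and one variable for each gate of $\Gamma$. Let $\Phi(\zeta)$ be the product of one multilinear factor for each gate and one for the output, chosen so that on Boolean inputs $\Phi$ is the indicator of a correct computation with output $0$. Let $n=2k+1$ and $c=(c_1,\varrho,\zeta)\in\F\times\F^k\times\F^k$. Choose $p\in[400n^2,800n^2)$. For multilinear $L_1,L_2,L_3:\F^m\to\F$, put
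\[
\Psi(c)=\prod_{i=1}^k(1+\varrho_i+\zeta_i)\cdot\Phi(\zeta)\prod_{j=1}^3\bigl(L_j(\zeta^j)+1+\hat\zeta_j\bigr).
\]
This has degree at most $k+3$ in each $\zeta_i$. With $\mathbb H=\{0,1\}$, the sum $\Sigma$ is multilinear in $\varrho$. In characteristic two, the first product is the indicator of $\varrho=\zeta$ on Boolean inputs. Hence $\Sigma\equiv0$ if and only if
\begin{equation}\label{arith}
\Phi(\zeta)\prod_{j=1}^3\bigl(L_j(\zeta^j)+1+\hat\zeta_j\bigr)=0\qquad\text{for all }\zeta\in\{0,1\}^k .
\end{equation}
If $A$ solves $\Gamma$, then \eqref{arith} holds with each $L_j$ equal to the multilinear extension of $A$. Conversely, suppose that \eqref{arith} holds. Choosing $\hat\zeta_j=\mathbf 1_{\{L_j(\zeta^j)\ne0\}}$ makes the last three factors nonzero, so $\Gamma$ accepts these values. By our modification of $\Gamma$, the three functions $\mathbf 1_{\{L_j\ne0\}}$ coincide on $\{0,1\}^m$, and they solve $\Gamma$.

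In the game, player $i$ sends a univariate polynomial for each $j=1,2,3$. It is affine if $c_i$ belongs to the block $\zeta^j$, and constant otherwise. Let $A_{j,i}(c)$ be its value at $c_i$. The players of $\zeta$ also send the polynomials of \eqref{sc}. The verifier checks that $A_{j,i}(c)=A_{j,1}(c)$ for all $i,j$, and it checks \eqref{sc} with $A_{j,1}(c)$ in place of $L_j(\zeta^j)$. It displays $\Tr(c_1A_{1,1}(c))$.

If $\Gamma$ is solvable, some strategy is always accepted, so $\opt=q_0$. Conversely, consider a strategy that is rejected with probability at most $1/(400n)$. Lemma \ref{lem:test} gives multilinear $L_j$ with
\begin{equation}\label{close}
\Pr\bigl[A_{j,1}(c)\ne L_j(\zeta^j)\bigr]\le1/100 .
\end{equation}
Then \eqref{sc} holds for the corresponding $\Psi$ with probability at least $0.96$. A nonzero multilinear $\Sigma$ vanishes with probability at most $k/p$. So if $\Sigma\not\equiv0$, Lemma \ref{lem:sum} would bound the probability of \eqref{sc} by $k(k+4)/p\le1/400$. Therefore $\Sigma\equiv0$, and $\mathbf 1_{\{L_1\ne0\}}$ solves $\Gamma$.

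Apply Lemma \ref{lem:game} and Theorem \ref{thm:enc}(v) with $\gamma=1/(4000n)$. In polynomial time we obtain network data in dimension $d=2k+5$. If $\Gamma$ is solvable, their optimal value is at most $J_1-\lambda q_0+2\lambda\gamma$. Otherwise $\opt<q_0-10\gamma$, and the optimal value is at least $J_1-\lambda q_0+8\lambda\gamma$. We can compute $J_1-\lambda q_0$ within $2\lambda\gamma$. With (F1), this proves the hardness in part (1).

\emph{Step 2: decoding a network.} Suppose that $\Gamma$ is solvable and that a network $\tilde u$ of size $M'$ is a rough $\lambda\gamma/2$-solution for these data. We claim that some solution of $\Gamma$ has a circuit of size $\poly(M',|\Gamma|)$. We use the standard local decoding of polynomial codes \cite{STV,AB}.

Take $s,X^0,\mathsf a,\mathsf b$ from Theorem \ref{thm:enc}(iii). Rounding $X^0,\mathsf a,\mathsf b$ to $\poly(M')$ bits changes $\mathsf a\tilde u(X^0+(c/p,0))+\mathsf b$ by less than $0.1$. Comparing it with $\frac12$ gives a circuit that computes $s_q(c)$ outside a fraction $10^{-3}/0.4^2<0.01$ of the sites. Since $\val(s)\ge q_0-1/(400n)$, Lemma \ref{lem:game}(b) and \eqref{close} apply. So the circuit computes $\Tr(c_1L_1(\zeta^1))$ outside a fraction $0.03$, where $\mathbf 1_{\{L_1\ne0\}}$ solves $\Gamma$. Fix all coordinates except $c_1$ and $\zeta^1$ so that this bound persists.

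For all but a fraction $0.12$ of the $\zeta^1$, fewer than a quarter of the values of $c_1$ give an error. For these $\zeta^1$, a search through $\F$ recovers $L_1(\zeta^1)$. Given any $w\in\F^m$, apply this procedure at the points $w+aw'$ with $a\in\F\setminus\{0\}$, for a uniformly random $w'\in\F^m$. Each point is uniformly distributed. With probability at least $0.7$, fewer than $40\%$ of the results are wrong, and (F3) recovers $L_1(w)$. After a majority vote over $O(m)$ repetitions, one choice of the random bits works for all $w\in\{0,1\}^m$. This proves the claim.

\emph{Step 3: the implication (c)$\Rightarrow$(a), and part (3).} Let $\mathcal L\in\NEXP$. Consider the machine that receives $1^m$ and a binary integer, guesses that many distinct words of length $m$, verifies that each belongs to $\mathcal L$, and writes the indicator table of the guessed set. Give it the true number of words of length $m$ in $\mathcal L$. Then it has an accepting computation, and every such computation writes the truth table of $\mathcal L$. By (F1), (c) and Step 2, this table has a circuit of size $\poly(m)$. Hence $\mathcal L\in\Ppoly$.

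For part (3), use the deterministic machine that writes the truth table of the hard language on input $1^m$. Then $|\Gamma|=O(m)$ and $d=\Theta(m)$. Step 2 gives $\poly(M',m)\ge2^{\Omega(m)}$, so $M'\ge2^{\Omega(d)}$.

\emph{Step 4: discretization.} In the last two steps, $\poly$ means a polynomial in $M+\log(1/\varepsilon)$. The data, their Lipschitz constants, and the norm of an optimal control $u^*$ are at most $2^{\poly}$. Averaging $u^*$ over the cubes of a grid with mesh size $\mathsf h$ does not increase its norm. By Poincar\'e's inequality on cubes, it changes $u^*$ by at most $\mathsf h\|u^*\|$ in $H^{-1}$. The averages are bounded by $\mathsf h^{-d/2}\|u^*\|$. Hence some $\varepsilon$-optimal control is piecewise constant on a dyadic grid with $\mathsf h=2^{-\poly}$, and has values of $\poly$ bits. Its table has length $2^{\poly}$.

For any such table $u$, the value $J(u)$ can be computed within $\varepsilon$ in deterministic time $2^{\poly}$. By \eqref{stab}, we may first replace the data by piecewise constant functions. Let $y=S(u)$, so that $\|\Delta y\|\le2^{\poly}$. For $\vartheta\in(0,1)$, the function $y_\vartheta=e^{\vartheta\Delta}y$ is nonnegative, and its sine series gives
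\[
\|\nabla(y_\vartheta-y)\|\le\sqrt\vartheta\,\|\Delta y\|,\qquad\|\partial_i\partial_jy_\vartheta\|_\infty\le(C/\vartheta)^d\|\Delta y\| .
\]
For suitable $\vartheta$ and mesh size of the form $2^{-\poly}$, the nodal multilinear interpolant of $y_\vartheta$ is therefore nonnegative and approximates $y$ in $H_0^1$ to any prescribed accuracy $2^{-\poly}$. Every $0\le w\in H_0^1$ satisfies
\begin{equation}\label{growth}
\mathscr E(w,u)-\mathscr E(y,u)\ge\tfrac12\|\nabla(w-y)\|^2 .
\end{equation}
So the minimizer of $\mathscr E(\cdot,u)$ over the nonnegative multilinear finite elements also approximates $y$. It solves a convex quadratic program of size $2^{\poly}$, which takes time polynomial in that size. Guessing the table now proves membership in $\NEXP$, and completes part (1).

\emph{Step 5: the implications (a)$\Rightarrow$(b)$\Rightarrow$(c).} Consider the verifier whose input consists of the data, $\lceil\log(1/\varepsilon)\rceil$ in unary, and a rational $a$. It accepts a table if the computed value of $J$ is at most $a$. Choose $a\in[J^*+2\varepsilon,J^*+3\varepsilon]$ with $\poly$ bits. Then some table is accepted, and every accepted table is $4\varepsilon$-optimal. By (F2), one of them is computed by a circuit of size $\poly$.

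A network of size $\poly$ extracts the required binary digits of the coordinates, using steep ramps, outside a set of any prescribed measure $2^{-\poly}$. It then simulates the gates by $1-a$ and $\min(a,b)$. All these values stay in $[0,1]$, so the output remains bounded by $2^{\poly}$ on the exceptional set. The resulting control is $5\varepsilon$-optimal when that set is small enough. This proves (b), and (c) follows at once. \qed

\subsection{Proof of Theorem \ref{thm:sep}}
Let $n=d-4$, $k=\lfloor n/2\rfloor$ and $p\in[d,2d)$. Consider the game without messages in which the verifier always accepts and displays $I(c)=\Tr\sum_{i\le k}c_ic_{k+i}$. Take $\gamma=10^{-3}$ and the separable data of Theorem \ref{thm:enc}(v). Here $N\le d^C$.

Let $\tilde u$ be a rough $\lambda\gamma/2$-solution of separation rank $r$. Apply Theorem \ref{thm:enc}(iii). By Lemma \ref{lem:game}(b), $s_q=I$ outside a fraction $0.01$ of the sites. So the function $H(c)=1-2\bigl(\mathsf a\tilde u(X^0+(c/p,0))+\mathsf b\bigr)$ satisfies
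\[
\E_c\bigl|H(c)-(-1)^{I(c)}\bigr|^2\le4\bigl(10^{-3/2}+10^{-1}\bigr)^2<0.1 .
\]
If $n$ is odd, fix $c_n$ so that this bound persists. View both functions as $p^k\times p^k$ matrices, with rows indexed by $(c_1,\dots,c_k)$. Then $H$ has rank at most $r+1$. The matrix $(-1)^I$ has orthogonal rows, so all its singular values equal $p^{k/2}$. By the Eckart--Young theorem, the mean square difference is at least $1-(r+1)p^{-k}$. Hence $r\ge0.9p^k-1\ge\frac12d^k$. \qed

\section{Extensions}\label{sec:ext}

\subsection{Control Constraints}
All the lower bounds remain valid under constraints $u_a\le u\le u_b$ with fixed constants $u_a<0<u_b$. The controls of Lemma \ref{lem:up} are bounded by $N^C$, so they become admissible after the data are divided by a polynomial in $N$. Lemmas \ref{lem:low} and \ref{lem:round} do not use any optimality condition. The proof of Theorem \ref{thm:enc} therefore applies to the rescaled problem, with the corresponding rescaling of $J_1$, $\lambda$ and $\mathsf a$.

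\subsection{Moreau Envelope Penalties}
The method of \cite{SZZZ} penalizes the difference between the lower-level energy and its Moreau envelope in the network parameters. The counterpart in function space, with proximal parameter $1$ and penalty parameter $\mathsf c>0$, is
\[
J_{\mathsf c}(y,u)=\tfrac12\|y-y_d\|^2+\tfrac\sigma2\|u\|^2+\mathsf c\max_{0\le w\in H_0^1}\Bigl(\mathscr E(y,u)-\mathscr E(w,u)-\tfrac12\|\nabla(w-y)\|^2\Bigr),
\]
minimized over $0\le y\in H_0^1$ and $u\in L^2$. Taking $w=\frac12(y+S(u))$ and using \eqref{growth} shows that the maximum is at least $\frac14\|\nabla(y-S(u))\|^2$. It vanishes for $y=S(u)$. Consequently,
\[
\inf J_{\mathsf c}\le J^*,\qquad J(u)\le(1+2/\mathsf c)\,J_{\mathsf c}(y,u).
\]
The optimal values thus differ by at most $2J^*/\mathsf c$. The control of an $\varepsilon$-optimal pair for $J_{\mathsf c}$ is $(\varepsilon+2(J^*+\varepsilon)/\mathsf c)$-optimal for $J$. So the lower bounds hold for the global minimization of $J_{\mathsf c}$ as soon as $\mathsf c\ge N^C$.

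\section{Conclusions and Perspectives}\label{sec:end}
Optimal control of the obstacle problem suffers from the curse of dimensionality in its simplest setting. This holds unconditionally for sampling methods and for separable networks. For general ReLU networks it holds exactly when $\NEXP\not\subseteq\Ppoly$.

These are worst-case results about global optimality. They are consistent with the computations of \cite{SZZZ} and with the stationarity theorem proved there. They show that a polynomial guarantee of near-optimality must rely on more than smoothness, small network size or low rank of the data. Three questions remain open here.
\begin{itemize}
\item We have not optimized the exponent in the condition $\varepsilon\le d^{-C_l}$. At which inverse power of $d$ does the sample complexity become exponential?
\item If $-\Delta$ is replaced by $-\Delta/d$, is the sample complexity exponential at a fixed accuracy?
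\item Do the global optimality conditions of \cite{ADH,CW} describe classes of data for which networks of polynomial size suffice?
\end{itemize}

\end{document}
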